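\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}\mathbf{1}^{\mathsf T}}
\newcommand{\qea}{q_{\rm EA}}
\newcommand{\SR}{\Sigma^{\rm Renyi}}

\begin{document}

\begin{center}
{\Large\textbf{A sharp overlap threshold for the R\'enyi complexity\\ of spherical spin glasses}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
\textbf{\boldmath
The R\'enyi complexity of a glass can be read from the annealed Franz-Parisi potential of $m$ clones. When it saturates its upper bound, $m/(m-1)$ times the min-entropy, it only measures the weight of the best state. We determine how small the overlap can be without saturation, in mixed spherical spin glasses with no external field and for integer $m\ge2$. We first compute the potential rigorously at its stationary point of highest overlap, $\qea$. We then prove that saturation holds for every mixture and every temperature with $0<\qea\le q_*(m)$, where $q_*(2)\approx0.787$ and $1-q_*(m)\sim m e^{-m-1}$. Examples in the liquid phase show that this threshold is optimal. For the pure $p$-spin model we obtain the complete phase diagram of this stationary point. If $p=3,4,5$, it is saturated whenever it exists, so the replica symmetric regime predicted for two and three clones of the $3$-spin model is absent.}

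\tableofcontents

\section{Introduction}

The complexity of a glassy system is the entropy of the distribution $p_\alpha$ of its metastable states. Kurchan and Levine~\cite{KL} considered its R\'enyi version,
\begin{equation}
\SR(m)=\frac{1}{N(1-m)}\log\sum_\alpha p_\alpha^m\,,
\end{equation}
and related it to Monasson's method of clones~\cite{Mon}. Javerzat, Bertin and Ozawa~\cite{JBO} identified $(m-1)\SR(m)$ with the height of the glass minimum of the annealed Franz-Parisi potential of $m$ clones. Integer indices are therefore accessible to simulations of coupled copies, and $m=2$ has recently been measured in a two-dimensional liquid~\cite{JJKO}.

Such a measurement need not count anything. If the largest weight dominates the sum, then
\begin{equation}\label{eq:law}
\SR(m)=\frac{m}{m-1}\,\SR_\infty\,,
\end{equation}
where $\SR_\infty$ is the min-entropy, and all larger indices repeat the same information. Franz and Parisi~\cite{FP} observed that the annealed minimum lies on states of zero complexity even somewhat above the Kauzmann temperature $T_K$. For the spherical $3$-spin model, Ref.~\cite{JBO} used the replica Ansatz of Kurchan, Parisi and Virasoro~\cite{KPV} to derive Eq.~(\ref{eq:law}) below a temperature $T_c(m)$. It predicted an unsaturated, replica symmetric (RS) regime above $T_c(m)$ for $m<3.63$, and left mixed models open.

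On the rigorous side, free energies of copies with constrained overlaps are described by variational problems with matrix order parameters~\cite{PT,Ko,HBC}. These give the potential at a prescribed overlap. To our knowledge, its glass minimum has not been extracted from them, and no criterion for Eq.~(\ref{eq:law}) valid for all mixtures and temperatures is known.

In this paper, we find how far Eq.~(\ref{eq:law}) extends in spherical models without a field, for integer $m\ge2$ and at the stationary point of highest overlap. Section~\ref{sec:defs} sets up the problem. In Sec.~\ref{sec:mixed} we bound the potential from below using the centre of mass of the clones, and show that the bound is exact at that point (Theorem~\ref{th:exact}). We deduce that saturation can fail only above an explicit overlap $q_*(m)$, and construct models where it fails arbitrarily close to $q_*(m)$ (Theorem~\ref{th:threshold}). Section~\ref{sec:pure} solves the pure models (Theorem~\ref{th:pure}). It confirms the symmetry broken solution of Ref.~\cite{JBO} and corrects the RS part of the phase diagram. Technical proofs are given in the appendices.

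\section{R\'enyi complexity and the spherical free energy}
\label{sec:defs}

\subsection{Definition of the model}
We write $\sigma\cdot\tau=N^{-1}\sum_i\sigma_i\tau_i$ and $|\sigma|^2=\sigma\cdot\sigma$. A \emph{mixture} is a nonzero polynomial $\xi(t)=\sum_{p\ge2}\xi_pt^p$ with $\xi_p\ge0$. The Hamiltonian is the centred Gaussian polynomial on $\mathbb R^N$ with
\begin{equation}
\E\,H(\sigma)H(\tau)=N\xi(\sigma\cdot\tau)\,.
\end{equation}
Since $H$ and $-H$ have the same law, we use the weight $e^{\beta H}$, with $\beta=1/T$. Integrals over spheres are normalized. We set
\begin{equation}
F=\lim_{N\to\infty}\frac1N\E\log\int_{|\sigma|=1}e^{\beta H}\,,\qquad
E(s)=\lim_{N\to\infty}\frac1N\E\max_{|z|^2=s}H(z)\,.
\end{equation}
The temperature $T_K$ is the lowest one at which $F=\beta^2\xi(1)/2$. We use freely the standard fact that $H/N$ and its derivatives have suprema on the unit ball whose moments are bounded uniformly in $N$.

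\subsection{Annealed Franz-Parisi potential and saturation}
Throughout, $m\ge2$ is an integer and $0<q<1$. Let $Q=(1-q)I+q\one$, an $m\times m$ matrix, and let $\Omega(Q)$ be the set of $m$-tuples with overlap matrix $Q$, with its rotation invariant probability measure. The partition function of the clones is
\begin{equation}
Z(m,q)=\int e^{\beta\sum_aH(\sigma^a)}\prod_{a<b}\delta(q-\sigma^a\cdot\sigma^b)
=(\det Q)^{N/2}e^{O(\log N)}\int_{\Omega(Q)}e^{\beta\sum_aH(\sigma^a)}\,.
\end{equation}
The potential, denoted $\beta V^{\rm Anneal}$ in Ref.~\cite{JBO}, is
\begin{equation}
v(m,q)=mF-\limsup_{N\to\infty}\frac1N\E\log Z(m,q)\,.
\end{equation}
We define $\qea=\qea(m,T)$ as the infimum of those $q_0$ for which $v(m,\cdot)$ is differentiable with positive derivative on $(q_0,1)$. If $\qea=0$, the potential is increasing and has no glass minimum. If $\qea>0$, we follow Ref.~\cite{JBO} and set
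\begin{equation}
\SR(m,T)=\frac{v(m,\qea)}{m-1}\,.
\end{equation}
We call it \emph{saturated} if, at $q=\qea(m,T)$, the ratio $v(m',q)/m'$ is the same for all integers $m'\ge m$. Equation~(\ref{eq:law}) then holds with $\SR_\infty=\lim_{m'\to\infty}v(m',q)/(m'-1)$.

\subsection{Crisanti-Sommers approach for the centre of mass}
\label{sec:CS}
The centre of mass $c=m^{-1}\sum_a\sigma^a$ has squared norm
\begin{equation}
r=\frac{1+(m-1)q}{m}\,,\qquad\text{so that}\qquad m(r-q)=1-q\,.
\end{equation}
Let $\Phi(r)=\lim N^{-1}\E\log\int_{|c|^2=r}e^{m\beta H(c)}$ and $\Xi=m^2\beta^2\xi$. For a probability measure $\nu$ supported in $[0,u]$, with $u<r$, put $x(t)=\nu([0,t])$ and $\chi(t)=\int_t^rx$. The Crisanti-Sommers formula~\cite{CS,Tal,WKC} reads
\begin{equation}\label{eq:CS}
2\Phi(r)=\min_\nu\left[\int_0^r\Xi'x+\int_0^u\frac{dt}{\chi(t)}+\log\frac{r-u}{r}\right].
\end{equation}
The minimizer is unique. It is characterized~\cite[Prop.~2.1]{Tal} by being supported on the global maximizers of
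\begin{equation}
f(t)=\Xi(t)-\int_0^t\frac{t-t'}{\chi(t')^2}\,dt'\,,\qquad 0\le t<r\,.
\end{equation}
We denote by $s=s(r)$ the \emph{largest} maximizer of $f$, and introduce
\begin{equation}
\eta_s(t)=\beta^2\left[\xi(s+t)-\xi(s)-\xi'(s)t\right],\qquad \ell(z)=-\log(1-z)-z\,.
\end{equation}
Since $f'(s)=0$, and $\chi(t)=r-t$ for $t\ge s$, we have
\begin{equation}\label{eq:top}
f(s+t)-f(s)=m^2\eta_s(t)-\ell\Big(\frac{t}{r-s}\Big)<0\,,\qquad 0<t<r-s\,.
\end{equation}
Finally, let $\Lambda(t)=(r-t)^{-1}-\Xi'(t)$ and $\lambda(r)=\Lambda(s)$. The following properties are proved in Appendix~\ref{app:CS}. Part (c) is a form of Subag's TAP representation~\cite{Sub}.

\begin{lemma}\label{lem:CS}
(a) The function $G(r)=2\Phi(r)+\log r-\Xi(r)$ is $C^1$, and $G'(r)=\lambda(r)\le1/r$.

(b) For every $u\in(s(r),r)$, the function $r'\mapsto\lambda(r')-(r'-u)^{-1}$ is nondecreasing near $r$.

(c) $\Phi(r)=m\beta E(s)+\frac12\log\frac{r-s}{r}+\frac{m^2}2\eta_s(r-s)$.
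\end{lemma}

\section{Mixed spherical models}
\label{sec:mixed}

We compare $v$ with the function $w(m,q)=mF-W(m,q)$, where
\begin{equation}\label{eq:W}
W(m,q)=\Phi(r)+\frac{\beta^2}{2}\left[m\xi(1)+m(m-1)\xi(q)-m^2\xi(r)\right]+\frac12\log\det Q\,.
\end{equation}
Since $\det Q=mr(1-q)^{m-1}$, Lemma~\ref{lem:CS}(a) shows that $w$ is $C^1$ in $q$, with
\begin{equation}\label{eq:eps}
\partial_qw=\frac{m(m-1)}2\,\varepsilon(q)\,,\qquad \varepsilon(q)=\frac{\Lambda(q)-\Lambda(s)}{m^2}\,.
\end{equation}
It also gives
\begin{equation}\label{eq:eps0}
\varepsilon(q)\ge\varepsilon_0(q):=\frac{q}{(1-q)(1+(m-1)q)}-\beta^2\xi'(q)\,,
\end{equation}
with equality when $s=0$. In particular $\varepsilon>0$ near $q=1$, and
\begin{equation}
q_+=\sup\big(\{0\}\cup\{q:\varepsilon(q)\le0\}\big)<1\,.
\end{equation}
When $s\le q$ we write $\delta=q-s$ and $D=m(r-s)=1-q+m\delta$. Then
\begin{equation}\label{eq:epsband}
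\varepsilon(q)=\frac{\delta}{(1-q)D}-\eta_s'(\delta)=-\frac{f'(q)}{m^2}\,.
\end{equation}

\begin{theorem}\label{th:exact}
For every mixture, every $T>0$ and every integer $m\ge2$, one has $v(m,q)\ge w(m,q)$ on $(0,1)$. For $q\in(0,1)$ with $q\ge q_+$, the limit defining $v$ exists and $v(m,q)=w(m,q)$.
\end{theorem}

If $q_+>0$, the right derivative of $v$ thus vanishes at $q_+$. Hence $\qea=q_+$ in all cases. Moreover, $\qea$ is a strict local minimum of $v$ whenever $\varepsilon<0$ immediately to its left. The theorem is proved in the next two subsections.

\subsection{Lower bound on the potential}
Write $\sigma^a=c+d^a$. Under the measure on $\Omega(Q)$ and given $d=(d^a)_a$, the vector $c$ is uniform on the sphere $|c|^2=r$ of the subspace $U$ orthogonal to all the $d^a$. This subspace has codimension $m-1$. For $c'\in U$ we have $\sigma^a\cdot c'=c\cdot c'$. The Gaussian variable $\sum_aH(\sigma^a)-mH(c)$ is therefore independent of the restriction of $H$ to $U$. Its variance is $N\Delta$, where $\Delta$ is the square bracket in Eq.~(\ref{eq:W}).

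Let $Z_d$ and $Z_U$ be the integrals of $e^{\beta\sum_aH(c+d^a)}$ and of $e^{m\beta H(c)}$ over that sphere. Conditioning on $H|_U$ gives $\E[Z_d/Z_U]=e^{N\beta^2\Delta/2}$. Averaging over $d$ and using Jensen's inequality,
\begin{equation}
\E\log\int_{\Omega(Q)}e^{\beta\sum_aH(\sigma^a)}\le\E\sup_U\log Z_U+\frac{N\beta^2\Delta}{2}\,.
\end{equation}
Take a uniform point of the full sphere $|c|^2=r$, project it on $U$ and rescale it. The result is uniform on the sphere of $U$ and independent of the distance moved, which is $O(N^{-1/2})$ with probability at least $1/2$. The Lipschitz bound on $H/N$ then gives $\E\sup_U\log Z_U\le N\Phi(r)+o(N)$. This proves $v\ge w$. No convexity of $\xi$ was needed, so odd interactions are allowed.

\subsection{Exactness at high overlap}
\label{sec:exact}
The reverse inequality rests on Plefka's stability condition~\cite{Ple} at all overlaps above $q$,
\begin{equation}\label{eq:plefka}
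\beta^2\xi''(t)(1-t)^2<1\qquad\text{for all }t\in(q,1)\,.
\end{equation}
For $q<t<r$ we have $m(r-t)\le1-t$, so this condition makes $\Lambda$ strictly increasing on $[q,r)$. By Eq.~(\ref{eq:eps}),
\begin{equation}\label{eq:sign}
\text{Eq.~(\ref{eq:plefka}) and } s>q\quad\Longrightarrow\quad\varepsilon(q)<0\,.
\end{equation}
With at least two clones, stability turns out to be automatic.

\begin{lemma}\label{lem:plefka}
If $q\ge q_+$, then Eq.~(\ref{eq:plefka}) holds and $s\le q$.
\end{lemma}
\begin{proof}
Suppose that $\beta^2\xi''(t)(1-t)^2\ge1$ for some $t\in(q_+,1)$, and consider the clones at the overlap $q$ equal to the largest such $t$. Then $\varepsilon(q)>0$, Eq.~(\ref{eq:plefka}) holds, and
\[
\beta^2\xi''(q)=(1-q)^{-2}\,,\qquad \xi'''(q)/\xi''(q)\le2/(1-q)\,.
\]
Equations~(\ref{eq:eps}) and (\ref{eq:sign}) force $s<q$. The polynomial $\eta_s'$ has nonnegative coefficients, so the Cauchy-Schwarz inequality gives
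\[
\frac{\delta\eta_s''(\delta)}{\eta_s'(\delta)}\le1+\frac{\delta\eta_s'''(\delta)}{\eta_s''(\delta)}\le\frac{1-q+2\delta}{1-q}\le\frac{D}{1-q}\,.
\]
The last step uses $m\ge2$. Thus $\eta_s'(\delta)\ge\delta/((1-q)D)$, that is, $\varepsilon(q)\le0$. This contradiction proves the first claim. The second follows from Eq.~(\ref{eq:sign}), since $\varepsilon\ge0$ for $q\ge q_+$.
\end{proof}

Following Subag's construction~\cite{Sub}, we place the clones in the band around the maximizer of $H$ on the sphere $|z|^2=s$. Appendix~\ref{app:band} proves the following bound, where $\preceq$ is the order of positive semidefinite matrices.

\begin{lemma}\label{lem:band}
Let $s\in[0,q]$ be arbitrary and $C=Q-s\one$. Suppose that
\[
\Psi(R):=\sum_{a,b}\eta_s(R_{ab})+\operatorname{tr}(C^{-1}R)+\log\det(I-C^{-1}R)\le0
\]
for all $0\preceq R\prec C$. Then
\begin{equation}\label{eq:band}
\liminf_{N\to\infty}\frac1N\E\log Z(m,q)\ge m\beta E(s)+\frac12\log\det C+\frac12\sum_{a,b}\eta_s(C_{ab})\,.
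\end{equation}
\end{lemma}

The matrix condition reduces to a scalar one.

\begin{lemma}\label{lem:rank}
Let $s\in[0,q]$ be arbitrary. If Eq.~(\ref{eq:plefka}) holds and $\eta_s'(\delta)\le\delta/((1-q)D)$, then $\Psi$ attains its maximum at a matrix $t\one$ with $0\le t\le\delta$.
\end{lemma}
\begin{proof}
Since $\Psi\to-\infty$ when $C-R$ becomes singular, a maximizer $R$ exists. Let $\eta_s'[R]$ be the matrix with entries $\eta_s'(R_{ab})$. By the Schur product theorem, it is positive semidefinite and nondecreasing in $R\succeq0$. The gradient
\[
S=\eta_s'[R]+C^{-1}-(C-R)^{-1}
\]
satisfies $S\preceq0$ and $SR=0$ at the maximizer. If $Re=0$, then $SCe=\eta_s'[R]Ce$. Thus $(Ce)^{\mathsf T}S\,Ce\ge0$, which forces $SCe=0$. The range of $R$ and $C\ker R$ together span $\mathbb R^m$, so $S=0$.

Let $a\in[0,1-q)$ be the largest eigenvalue of $R-\delta\one$. We have $R\preceq\delta\one+aI$ and $C^{-1}=(I-\delta\one/D)/(1-q)$. The hypothesis on $\eta_s'(\delta)$ then gives
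\[
(C-R)^{-1}=C^{-1}+\eta_s'[R]\preceq\left[\frac1{1-q}+\beta^2\big(\xi'(q+a)-\xi'(q)\big)\right]I\,.
\]
The left side has the eigenvalue $1/(1-q-a)$. If $a>0$, this contradicts Eq.~(\ref{eq:plefka}). Hence $0\preceq R\preceq\delta\one$, as claimed.
\end{proof}

Now take $q\ge q_+$ and $s=s(r)$. Lemma~\ref{lem:rank} applies by Lemma~\ref{lem:plefka} and Eq.~(\ref{eq:epsband}). Equation~(\ref{eq:top}) gives $\Psi(t\one)=m^2\eta_s(t)-\ell(mt/D)\le0$, so Eq.~(\ref{eq:band}) holds. Because $\sum_{a,b}Q_{ab}=m^2r$, we have
\[
\sum_{a,b}\eta_s(C_{ab})=m^2\eta_s(r-s)+\beta^2\Delta\,,\qquad \frac{\det C}{\det Q}=\frac{r-s}{r}\,.
\]
By Lemma~\ref{lem:CS}(c), the right side of Eq.~(\ref{eq:band}) equals $W(m,q)$. This completes the proof of Theorem~\ref{th:exact}.

\subsection{Criterion for saturation}
\begin{lemma}\label{lem:sat}
Let $q=\qea(m,T)>0$. If $s=q$, the R\'enyi complexity is saturated, and
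\begin{equation}\label{eq:min}
\SR_\infty=F-\beta E(q)-\tfrac12\log(1-q)-\tfrac12\eta_q(1-q)\,.
\end{equation}
Otherwise $s<q$, and $v(m',q)/m'>v(m,q)/m$ for every integer $m'>m$.
\end{lemma}
\begin{proof}
Let $m'\ge m$, and let $\zeta:[0,q)\to[0,m']$ be nondecreasing and right-continuous. In Eq.~(\ref{eq:CS}) for $m'$ clones, take $x=\zeta/m'$ below $q$ and $x=1$ from $q$ on. This gives $W(m',q)\le m'\mathcal P(\zeta)$, where
\[
2\mathcal P(\zeta)=\beta^2\int_0^q\xi'\zeta+\beta^2\big(\xi(1)-\xi(q)\big)+\int_0^q\frac{dt}{1-q+\int_t^q\zeta}+\log(1-q)
\]
does not depend on $m'$. Since $s\le q$, equality holds for $m'=m$ and $\zeta=mx$, with $x$ the minimizer for $m$ clones. Theorem~\ref{th:exact} therefore gives $v(m',q)/m'\ge v(m,q)/m$.

If $s<q$ and $m'>m$, we may add a small positive constant to $\zeta$ on $[s,q)$. The derivative of $\mathcal P$ in this direction is $(f(q)-f(s))/(2m^2)<0$, so the inequality is strict.

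If $s=q$, apply Lemmas~\ref{lem:band} and \ref{lem:rank} to $m'$ clones with $\delta=0$. They bound $v(m',q)/m'$ from above by the right side of Eq.~(\ref{eq:min}). By the end of Sec.~\ref{sec:exact}, this quantity equals $v(m,q)/m$.
\end{proof}

Equation~(\ref{eq:min}) is the free energy cost of the band around one deepest point. In the saturated case, this single band accounts for $Z(m,q)$ to exponential order.

\subsection{The overlap threshold}
We introduce four functions that do not involve the model,
\begin{equation}\label{eq:functions}
\begin{aligned}
y_m(q)&=\frac{1-q}{1+(m-1)q}\,,&\qquad A_m(q)&=\frac1{1-q}+\frac1{1+(m-1)q}\,,\\
P(y)&=\frac{(1-y)^2}{y\,\ell(1-y)}\,,& B(t)&=\max_{k\in\mathbb N}\Big[2k+1-\frac{k(k+1)}t\Big]\,.
\end{aligned}
\end{equation}
The function $P$ decreases from $\infty$ to $2$ on $(0,1)$. On $[2,\infty)$, $B$ is continuous and strictly increasing, its maximum is attained at $k=\lfloor t\rfloor$, and $t\le B(t)\le t+1/(4t)$. We define
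\begin{equation}\label{eq:qstar}
\mathcal O_m=\big\{q\in(0,1):B(P(y_m(q)))<A_m(q)\big\}\,,\qquad q_*(m)=\inf\mathcal O_m\,.
\end{equation}
Appendix~\ref{app:elem} shows that $q_*(m)$ is nondecreasing, that $0.78<q_*(2)<0.79$, and that $1-q_*(m)\sim me^{-m-1}$ as $m\to\infty$. Numerically, $q_*(m)\approx0.787$, $0.92$ and $0.97$ for $m=2$, $3$ and $4$.

\begin{theorem}\label{th:threshold}
Let $m\ge2$ be an integer.

(a) For every mixture and every temperature such that $0<\qea(m,T)\le q_*(m)$, the R\'enyi complexity is saturated.

(b) For every $q\in\mathcal O_m$, there are a mixture and a temperature $T>T_K$ such that $\qea(m,T)=q$, this point is a strict local minimum of $v$, and the R\'enyi complexity is not saturated. Hence $q_*(m)$ cannot be increased in (a).
\end{theorem}

\begin{proof}[Proof of (a)]
Suppose that $q=\qea>0$ is not saturated, so that $\delta=q-s>0$. Put $\tilde q=\delta/(1-s)\le q$ and $y=y_m(\tilde q)=(1-q)/D$. Let $J$ be a random integer, equal to $j$ with probability proportional to the term of degree $j$ in $\eta_s(\delta)$. Then
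\[
\E J=\frac{\delta\eta_s'(\delta)}{\eta_s(\delta)}\,,\qquad \frac{\E J^2}{\E J}=1+\frac{\delta\eta_s''(\delta)}{\eta_s'(\delta)}\,.
\]
We show that the absence of saturation makes $J$ large, while the stability of the minimum makes it small.

The equation $\varepsilon(q)=0$ reads $m^2\delta\eta_s'(\delta)=(1-y)^2/y$. Equation~(\ref{eq:top}) gives $m^2\eta_s(\delta)<\ell(1-y)$. Hence
\begin{equation}\label{eq:Jlow}
\E J>P(y)\,.
\end{equation}
Next, $m^2\varepsilon(q)=m/(1-q)-\Xi'(q)-\lambda(r)$, and $\varepsilon$ is positive to the right of $q$. We take difference quotients from the right, use Lemma~\ref{lem:CS}(b) with $dr/dq=(m-1)/m$, and let $u\downarrow s$. This yields
\[
m\,\eta_s''(\delta)\le\frac1{(1-q)^2}+\frac{m-1}{D^2}\,.
\]
Dividing by $m\eta_s'(\delta)/\delta=m/((1-q)D)$, we obtain
\begin{equation}\label{eq:Jup}
\frac{\E J^2}{\E J}\le1+\frac{1+(m-1)y^2}{my}=A_m(\tilde q)\,.
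\end{equation}
Finally, $(J-k)(J-k-1)\ge0$ for every integer $k$, so $\E J^2/\E J\ge B(\E J)$. Equations~(\ref{eq:Jlow}) and (\ref{eq:Jup}) now show that $\tilde q\in\mathcal O_m$. This set is open, so $q\ge\tilde q>q_*(m)$.
\end{proof}

\subsection{Models approaching the threshold}
The proof suggests looking for examples with $s=0$ and two consecutive degrees.

\begin{lemma}\label{lem:RS}
Let $\xi(t)=at^k+bt^{k+1}$ with $k\ge3$, $a>0$ and $b\ge0$. Suppose that
\[
\varepsilon_0(q)=0\,,\qquad \frac{q\xi'(q)}{\xi(q)}>P(y_m(q))\,,\qquad 1+\frac{q\xi''(q)}{\xi'(q)}\le A_m(q)\,.
\]
Then $s=0$ and $\qea=q$. If the last inequality is strict, $q$ is a strict local minimum of $v$.
\end{lemma}
\begin{proof}
The function $\rho(t)=\xi'(t)/t$ is strictly log-concave and vanishes at $0$. For the measure $\nu$ concentrated at $0$, we have $f(t)=\Xi(t)-\ell(t/r)$, and $f'(t)$ has the sign of $m^2\beta^2r\rho(t)(r-t)-1$. The first hypothesis gives $f'(q)=0$. The third gives $\rho'(q)/\rho(q)\le1/(1-q)<1/(r-q)$. So $q$ is the only local maximum of $f$ in $(0,r)$. The second hypothesis gives $f(q)<0$. Thus $f<0$ on $(0,r)$, this measure is optimal, and $s=0$. Since $k\ge3$, we have $\sup_{0<t<1}\Xi(rt)/\ell(t)<1$. Therefore $s=0$ and $\varepsilon=\varepsilon_0$ at all nearby overlaps as well.

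The function $\varepsilon_0(t)$ has the sign of $1-\beta^2\rho(t)(1-t)(1+(m-1)t)$. The product is strictly log-concave, and its logarithmic derivative at $q$ is $[1+q\xi''(q)/\xi'(q)-A_m(q)]/q\le0$. Hence $\varepsilon\ge\varepsilon_0>0$ on $(q,1)$, and $\qea=q$. In the strict case, $\varepsilon<0$ just below $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}(b)]
Let $q\in\mathcal O_m$. Then $q>0.78$ and $P(y_m(q))>5$, by Appendix~\ref{app:elem}. Choose $\bar p>P(y_m(q))$ with $B(\bar p)<A_m(q)$, write $\bar p=k+\theta$ with $k=\lfloor\bar p\rfloor$, and set
\begin{equation}
\xi(t)=(1-\theta)(t/q)^k+\theta(t/q)^{k+1}\,.
\end{equation}
Fix $\beta$ by $\varepsilon_0(q)=0$. At $q$ we have $q\xi'/\xi=\bar p$ and $1+q\xi''/\xi'=B(\bar p)$. By Lemmas~\ref{lem:RS} and \ref{lem:sat}, $\qea=q$ is an unsaturated strict local minimum.

It remains to check that $T>T_K$. From $k<A_m(q)\le1+1/(1-q)$, $r\ge q>3/4$ and $-\log r\le(1-r)/r$, we get
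\[
-(k+1)\log r\le\frac{3-2q}{q}\Big(1-\frac1m\Big)\le2\log m\,.
\]
Hence $\beta^2\xi(t)\le\Xi(rt)$, and $\sup_{0<t<1}\beta^2\xi(t)/\ell(t)<1$. By the optimality criterion of Sec.~\ref{sec:CS}, applied to a single copy, $F=\beta^2\xi(1)/2$ at $T$ and at slightly lower temperatures.
\end{proof}

\section{Special case of the pure $p$-spin model}
\label{sec:pure}

\subsection{Phase diagram}
Let $\xi(t)=t^p/2$ with $p\ge3$, and $\mu=p\beta^2/2$. Let $y_p$ solve $P(y_p)=p$. This is the constant $y$ of Ref.~\cite{JBO}, with $y_3\approx0.355$. We define
\begin{equation}
\Theta(q)=\frac p2\,\frac{q^{p-2}(1-q)^2}{\max\{y_p,y_m(q)\}}\,,\qquad
q_c=\frac{1-y_p}{1+(m-1)y_p}\,,\qquad
m_*(p)=\frac{1-y_p^2}{y_p(p-1-y_p)}\,.
\end{equation}
The function $\Theta$ is strictly log-concave, being the minimum of two such functions, and these cross at $q_c$. Put $T_*(m)=\sqrt{\max\Theta}$ and $T_c(m)=\sqrt{\Theta(q_c)}$.

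\begin{theorem}\label{th:pure}
Let $p\ge3$ and $m\ge2$ be integers.

(a) For $T>T_*(m)$, the potential is strictly increasing on $(0,1)$. For $T\le T_*(m)$, $\qea$ is the largest solution of $\Theta(q)=T^2$. It is a strict local minimum if $T<T_*(m)$.

(b) If $m\ge m_*(p)$, the R\'enyi complexity is saturated for all $T\le T_*(m)$. This covers every integer $m\ge2$ exactly when $p\le5$.

(c) If $m<m_*(p)$, then $T_c(m)<T_*(m)$. The R\'enyi complexity is saturated for $T\le T_c(m)$. For $T_c(m)<T\le T_*(m)$ it is not saturated, and takes the RS value given by $\Phi(r)=\Xi(r)/2$ in Eq.~(\ref{eq:W}).
\end{theorem}
\begin{proof}
The centre of mass is itself a pure $p$-spin model, whose solution is known~\cite{CS,Tal}. In our notation, $s$ is the root of
\begin{equation}\label{eq:pure}
m^2\mu\,s^{p-2}(r-s)^2=y_p\,,\qquad (1-y_p)r\le s<r\,,
\end{equation}
if there is one, and $s=0$ otherwise. By Appendix~\ref{app:elem}, $(p-1)y_p<1$. Thus the left side of Eq.~(\ref{eq:pure}) decreases on the indicated interval, and $f''<0$ on $(s,r)$ when $s>0$.

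Suppose that $q=\qea>0$, so that $s\le q$ and $f'(q)=0$. If $s>0$, it follows that $s=q$. Equation~(\ref{eq:pure}) then says that $\mu q^{p-2}(1-q)^2=y_p$ and $y_m(q)=1-q/r\le y_p$. If $s=0$, then $\varepsilon_0(q)=0$ gives $\mu q^{p-2}(1-q)^2=y_m(q)$, and $f(q)<0$ gives $y_m(q)>y_p$. In both cases $\Theta(q)=T^2$, and saturation holds exactly when $q\ge q_c$.

Conversely, let $T\le T_*(m)$ and let $q^\circ$ be the largest solution of $\Theta=T^2$. Below $q_c$ we have
\begin{equation}\label{eq:logder}
q\,\Theta'(q)/\Theta(q)=p-A_m(q)\,.
\end{equation}
If $q^\circ<q_c$, this gives $p\le A_m(q^\circ)$, strictly when $T<T_*(m)$, and Lemma~\ref{lem:RS} proves (a). If $q^\circ\ge q_c$, then $s=q^\circ$ solves Eq.~(\ref{eq:pure}). So $\varepsilon(q^\circ)=0$, and $\qea=q^\circ$ by the previous paragraph.

In the latter case, let $T<T_*(m)$ and take $q$ slightly below $q^\circ$. Then $\mu q^{p-2}(1-q)^2>\max\{y_p,y_m(q)\}$. If $s=0$, this gives $\varepsilon(q)=\varepsilon_0(q)<0$. If $s>0$, it gives $s>q$. Equation~(\ref{eq:plefka}) still holds at $q$, because $\beta^2\xi''(q^\circ)(1-q^\circ)^2=(p-1)y_p<1$. So $\varepsilon(q)<0$ by Eq.~(\ref{eq:sign}). This proves (a).

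Unsaturated temperatures exist exactly when $\Theta$ peaks below $q_c$, and they then form the interval $(T_c(m),T_*(m)]$. By Eq.~(\ref{eq:logder}), the condition is $P(y_p)<A_m(q_c)$. Appendix~\ref{app:elem} shows that it is equivalent to $m<m_*(p)$, that $m_*(p)$ increases with $p$, and that $m_*(5)<2<m_*(6)$.
\end{proof}

In the saturated regime, $\qea$ is unchanged when $m$ increases. Equation~(\ref{eq:min}) is then also the limit of $\SR(m,T)$ as $m\to\infty$.

\subsection{Comparison with the replica computation}
Numerically, $m_*(p)\approx1.50$, $1.75$, $1.97$ and $2.16$ for $p=3,4,5,6$. For $p=3$, Eq.~(\ref{eq:pure}) is the RSB$_b$ equation of Ref.~\cite{JBO}, and $T_c(m)$ is the transition temperature found there. Theorem~\ref{th:pure} confirms that solution at $\qea$. It gives $T_*(m)=T_c(m)$ for $m=2,3$, and $T_*(m)=\frac13\sqrt{2/y_3}\approx0.791$ for $m\ge4$.

The RS potential has a local minimum up to a higher temperature $T_d(m)$. This suggests an unsaturated regime for $0.743<T<0.760$ when $m=2$, and for $0.786<T<0.890$ when $m=3$. The true potential is strictly increasing in both windows, whose endpoints are quoted to three decimals. Equation~(\ref{eq:logder}) explains why: for $m>m_*(p)$, the saturated branch ends at $T_c(m)$ on the local \emph{maximum} of the RS potential. The index beyond which the RS regime disappears is therefore $m_*(3)\approx1.50$. The value $3.63$ marks the point where $q_c$ reaches $1/3$.

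\section{Conclusion and discussion}
We have computed the R\'enyi complexity with integer index $m\ge2$, at the stationary point of highest overlap, for all spherical mixtures without a field. The law $\SR(m)=\frac m{m-1}\SR_\infty$ is forced by the overlap alone when $\qea\le q_*(m)$, and no larger threshold has this property. To learn more than the min-entropy from $m$ clones, one needs states whose width $1-\qea$ is exponentially small in $m$.

This limits what coupled copies can measure. In the pure models with $p=3,4,5$, the ratio of two R\'enyi complexities with integer indices $m\ge2$ is constant wherever both exist and are nonzero. Its temperature dependence cannot reveal a transition to an RS regime.

Below $\qea$ we have only a lower bound on the potential, and we have not treated non-integer indices. The range $1<m<2$ may behave differently, since Lemma~\ref{lem:plefka} uses $m\ge2$. The value of $q_*(m)$ relies on the spherical geometry, and it would be useful to know whether Ising or particle systems have a similar threshold.

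\appendix
\numberwithin{equation}{section}

\section{Properties of the Crisanti-Sommers solution}
\label{app:CS}
We prove Lemma~\ref{lem:CS}. Since $f'(s)=0$ and $\chi(t)\le r-t$,
\begin{equation}\label{eq:fprime}
\Xi'(s)=\int_0^s\chi^{-2}\ge\frac1{r-s}-\frac1r\,.
\end{equation}
This gives $\lambda\le1/r$, and bounds $r-s$ away from zero locally uniformly in $r$. If $r_n\to r$, then along a subsequence the minimizers converge to some $\nu$, and $s(r_n)\to s_\infty<r$. The functions $f$ converge locally uniformly. So $s_\infty$ and all points of the support of $\nu$ maximize the limit. Hence $\nu$ is the minimizer at $r$, and $s_\infty\le s(r)$.

Fix $u\in(s(r),r)$. We have just shown that $s(r')<u$ for $r'$ near $r$. For such $r'$,
\[
G(r')-\log(r'-u)=\min_{\nu\text{ on }[0,u]}\left[-\int_0^u\Xi'(t)\big(1-x(t)\big)\,dt+\int_0^u\frac{dt}{r'-u+\int_t^ux}\right].
\]
The bracket is jointly convex in $(r',\nu)$, so the minimum is convex in $r'$. At every point it is touched from above by a smooth function, so it is $C^1$. Its derivative is $-\int_0^u\chi^{-2}$, which equals $\lambda(r')-(r'-u)^{-1}$ by the equality in Eq.~(\ref{eq:fprime}). This proves (a) and (b).

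Part (c) is immediate when $s=0$. For $s>0$ we use the ground state formula~\cite{ChenSen,JT},
\[
2m\beta E(s)=\inf_{\tilde\chi}\int_0^s\Big(\Xi''\tilde\chi+\frac1{\tilde\chi}\Big)\,,
\]
where $\tilde\chi$ ranges over positive, continuous, nonincreasing, concave functions on $[0,s]$. Write $-\tilde\chi'(t)=\tilde\nu([0,t])$ for a positive measure $\tilde\nu$. Since $f'(0)=f'(s)=0$,
\[
\int_0^sf''\tilde\chi=\int\big(f(s)-f(t)\big)\,\tilde\nu(dt)\ge0\,,
\]
with equality for $\tilde\chi=\chi$. We also have $\Xi''=f''+\chi^{-2}$ and $\tilde\chi/\chi^2+1/\tilde\chi\ge2/\chi$. So the infimum is attained at $\chi$. Part (c) follows from Eq.~(\ref{eq:CS}) with $u=s$, because $\int_0^r\Xi'x=\int_0^s\Xi''\chi+m^2\eta_s(r-s)$.

\section{Free energy of the clones in a band}
\label{app:band}
We prove Lemma~\ref{lem:band}. Write $\eta=\eta_s=\sum_{k=2}^n\gamma_kt^k$, with $\gamma_k\ge0$. Let $K$ be the centred Gaussian polynomial with covariance $N\eta(\tau\cdot\tau')$, and set
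\[
\Gamma=\sum_{a,b}\eta(C_{ab})\,,\qquad Y(\theta)=\log\int_{\Omega(C)}e^{\theta\sum_aK(\tau^a)}\,.
\]

\subsection{The annealed value is exact}
We use the following theorem of Chen, Mourrat and Xia~\cite[Thm.~1.1]{CMX}. Let $X$ be a random $N\times d$ matrix with $\operatorname{tr}X^{\mathsf T}X\le Nd$, and let $\mathsf A$ be a fixed matrix with $d^n$ rows. Suppose that $\sqrt{2t/N^{n-1}}\,X^{\otimes n}\mathsf A$ and $X\sqrt{2h}$ are observed in standard Gaussian noise, where $h\succeq0$. Let $NF_N(t,h)$ be the log-likelihood ratio of these observations against pure noise. Assume that $\E F_N(0,\cdot)$ converges pointwise to a $C^1$ function $\psi$, and that $\E\sup|F_N-\E F_N|^2\to0$, with the supremum over any compact set. Then
\begin{equation}\label{eq:CMX}
\lim_{N\to\infty}\E F_N(t,0)=\sup_{h'\succeq0}\,\inf_{h\succeq0}\big\{\psi(h)-\operatorname{tr}(hh')+t\,\mathsf H(h')\big\}\,,\qquad
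\mathsf H(h')=\operatorname{tr}\big(\mathsf A\mathsf A^{\mathsf T}h'^{\otimes n}\big)\,.
\end{equation}

Take $d=m+1$. Let column $0$ of $X$ have all entries equal to $1$, and let the other columns be uniform on $\Omega(C)$. Let $\mathsf A$ have the columns $\sqrt{\gamma_k}\sum_{a=1}^me_a^{\otimes k}\otimes e_0^{\otimes(n-k)}$. If $R$ is the lower $m\times m$ block of $h'$, then
\[
\mathsf H(h')=\sum_k\gamma_k\,(h'_{00})^{n-k}\sum_{a,b}R_{ab}^k\,.
\]
At $(t,h)=(1/2,0)$ the likelihood ratio, as a function of pure noise, is $L=e^{Y(1)-N\Gamma/2}$. Thus $N\E F_N(1/2,0)=\E[L\log L]$.

We check the two hypotheses. First, $N\E F_N(0,h)$ equals $\E\operatorname{tr}(hX^{\mathsf T}X)$ minus the mutual information of the linear observation. The uniform law on $\Omega(C)$ can be coupled to $N$ independent Gaussian rows of covariance $C$, with total mean square error $o(N)$. By the Wasserstein continuity of entropy in Gaussian noise~\cite{PW}, the mutual information has the Gaussian limit. With $\hat h$ the lower block of $h$,
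\[
\psi(h)=h_{00}+\operatorname{tr}(\hat hC)-\tfrac12\log\det(I+2\hat hC)\,.
\]
Second, given $X$, the variable $F_N$ is an $O(N^{-1/2})$-Lipschitz function of the noise. By rotation invariance in the last $m$ columns, its conditional mean is $N^{-1}\operatorname{tr}(hX^{\mathsf T}X)$ plus a constant, and this quantity concentrates. The concentration is uniform on compact sets, because $F_N$ is Lipschitz there in $(\sqrt t,\sqrt h)$, with a constant of bounded second moment.

The infimum in Eq.~(\ref{eq:CMX}) is $-\infty$ unless $h'_{00}\le1$ and $R\prec C$. In the remaining case, choose $h$ supported on its lower block, with $2\hat h=(C-R)^{-1}-C^{-1}$. At $t=1/2$ the result is at most $\Psi(R)/2\le0$. Hence $\E[L\log L]=o(N)$.

Under the measure with density $L$, the event $L\le1/4$ has probability at most $1/4$. By Markov's inequality, so does the event $\log L>a_N$, for a suitable $a_N=o(N)$. Therefore $\mathbb P(L>1/4)\ge e^{-a_N}/2$. Gaussian concentration and Jensen's inequality give $\E Y(1)/N\to\Gamma/2$. Replacing $\eta$ by $\theta^2\eta$ with $\theta\le1$ can only decrease $\Psi$, so
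\begin{equation}\label{eq:annealed}
\E Y(\theta)/N\to\theta^2\Gamma/2\,,\qquad 0\le\theta\le1\,.
\end{equation}

\subsection{Uniformity over bands}
We next show that downward fluctuations are superexponentially rare. The argument is a standard one for convex functions, due to Talagrand (see also Ref.~\cite{PV}). Fix $\theta\in(0,1)$ and view $Y(\theta)$ as a convex function of the standard Gaussian coefficients of $K$. Integration by parts gives
\[
\E\|\nabla Y(\theta)\|^2=\theta^2N\Gamma-\theta\,\partial_\theta\E Y(\theta)\,.
\]
By Eq.~(\ref{eq:annealed}) and convexity in $\theta$, this is at most $Nb_N^2$ for some positive $b_N\to0$. Fix $\kappa>0$. For large $N$, the set where $Y(\theta)\ge N(\theta^2\Gamma/2-\kappa)$ and $\|\nabla Y(\theta)\|\le2b_N\sqrt N$ has probability at least $1/2$. By convexity, a point where $Y(\theta)<N(\theta^2\Gamma/2-2\kappa)$ is at distance at least $\kappa\sqrt N/(2b_N)$ from that set. By Gaussian isoperimetry, such points have probability at most $\exp(-\kappa^2N/(8b_N^2))$. Since $Y(\theta)/\theta$ is nondecreasing and $\theta<1$ is arbitrary,
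\begin{equation}\label{eq:super}
\frac1N\log\mathbb P\big(Y(1)<N(\Gamma/2-\kappa)\big)\to-\infty\qquad\text{for every }\kappa>0\,.
\end{equation}

If $s=0$, Eq.~(\ref{eq:annealed}) already proves the lemma. Otherwise, for $|z|^2=s$ and $\tau\perp z$, let
\[
K_z(\tau)=\beta\left[H(z+\tau)-H(z)-dH(z)\tau\right].
\]
This process has covariance $N\eta(\tau\cdot\tau')$. Let $Y_z$ be the analogue of $Y(1)$ for $K_z$ on $z^\perp$. It has the law of $Y(\sqrt{N/(N-1)})$ in dimension $N-1$, so it also obeys Eq.~(\ref{eq:super}). Rotating $z$ into a nearby point shows that $Y_z/N$ is Lipschitz in $z$, with a constant of bounded mean. A union bound over a fine net of size $e^{O(N)}$ then gives $\min_zY_z\ge N(\Gamma/2-\kappa)$ with probability tending to one.

Now choose $z$ to maximize $H$ on its sphere, so that $dH(z)\tau=0$ for $\tau\perp z$. For a uniform tuple in $\Omega(Q)$, the vector $\alpha=(\sigma^a\cdot z/\sqrt s)_a$ has density
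\[
e^{O(\log N)}\,(1-\alpha^{\mathsf T}Q^{-1}\alpha)^{(N-m-2)/2}\,.
\]
At $\alpha=\sqrt s\,\mathbf 1$ the base of this power is $\det C/\det Q$. Given $\alpha$, the components orthogonal to $z$ are uniform with overlap matrix $Q-\alpha\alpha^{\mathsf T}$. We restrict $\alpha$ to a ball of radius $1/N$ around $\sqrt s\,\mathbf 1$ and use the Lipschitz bound on $H/N$. With probability tending to one,
\[
\log Z(m,q)\ge m\beta H(z)+Y_z+\frac N2\log\det C-o(N)\,.
\]
Gaussian concentration of $\log Z(m,q)$ and of $H(z)$ now gives Eq.~(\ref{eq:band}).

\section{Elementary properties of the threshold}
\label{app:elem}
Put $z=1-y$. The expansion $1/P(y)=\frac12-\sum_{j\ge1}z^j/((j+1)(j+2))$ shows that $P$ decreases strictly from $\infty$ to $2$ as $y$ runs over $(0,1)$. We also have
\[
(2-z)\ell(z)=z^2\big(1+zg(z)\big)\,,\qquad g(z)=\sum_{j\ge0}g_jz^j\,,\qquad g_j=\frac{j+1}{(j+2)(j+3)}\,.
\]
Positivity of $g$ gives $P(y)<1+1/y$, and hence $(p-1)y_p<1$.

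For $y=y_m(q)$ one has $A_m(q)=1+y+(1-y^2)/(my)$. Therefore
\begin{equation}\label{eq:M}
P(y)<A_m(q)\iff m<M(y):=\frac{1-y^2}{y\,(P(y)-1-y)}=\Big(1-\frac{g}{1+zg}\Big)^{-1},
\end{equation}
and $m_*(p)=M(y_p)$. The function $M$ is strictly decreasing in $y$ provided that $g'>g^2$, which we check coefficient by coefficient. The constant terms are $1/6$ and $1/36$. All other coefficients of $g'$ are at least $3/10$. By the Cauchy-Schwarz inequality, all coefficients of $g^2$ are at most $\sum_jg_j^2\le\sum_j(j+4)^{-2}<3/10$. In particular, $m_*(p)$ increases with $p$.

For $m=2$, the condition in Eq.~(\ref{eq:M}) reads
\[
\operatorname{artanh}q>q^2+\frac q{1+q}\,.
\]
It fails at $q=0.78$, where the two sides are $1.0454$ and $1.0466$. It holds at $q=0.79$, where they are $1.0714$ and $1.0654$. So it holds exactly above some $\hat q\in(0.78,0.79)$. At that point $P=2/(1-\hat q^2)\in(5,6)$, which proves $m_*(5)<2<m_*(6)$. Since $B(t)\ge t$, we get $q_*(2)\ge\hat q$. At $q=0.79$ we have $B(P)<5.31<5.32<A_2$, so $q_*(2)<0.79$.

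At fixed $q$, the quantity $P(y_m(q))$ increases with $m$, while $A_m(q)$ decreases. Thus $\mathcal O_{m+1}\subset\mathcal O_m$, and $P(y_m(q))>5$ on $\mathcal O_m$. Finally, after multiplication by $y$, the condition defining $\mathcal O_m$ takes the form
\[
\frac1{\log(1/y)-1}<\frac1m+O(y)\qquad(y\to0)\,,
\]
uniformly in $m$. So $\mathcal O_m$ is not empty. By Eq.~(\ref{eq:M}), the largest admissible $y$ tends to zero as $m\to\infty$, and the display shows that it is $(1+o(1))e^{-m-1}$. Since $1-q=my/(1+(m-1)y)$, we conclude that $1-q_*(m)\sim me^{-m-1}$.

\end{document}
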